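# A Short Proof of the Protection Formula for Innovation Sharing against Eavesdropping Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the protection an agent gains by transmitting its state increments instead of its states. Maity and Mai computed the limiting mean-square error of an adversary that intercepts each message independently with probability $\gamma\in(0,1)$ and replaces a missed increment by $b$ times its previous estimate. Their formula holds for convergent trajectories with square-summable increments when $(1-\gamma)b^2<1$. We give a short, elementary proof under the same hypotheses. After rescaling and adding a correction that vanishes in the limit, the error has orthogonal increments, so the formula follows from the Pythagorean theorem.

## I. Introduction

In consensus, distributed optimization and federated learning, the final state of an agent is the outcome of the whole computation and is therefore worth hiding. If the agent transmits its states, one late interception reveals that outcome almost exactly. If it transmits increments, also called *innovations*, the eavesdropper has to add up the messages, and a missed message can leave a lasting error.

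Tsiamis, Gatsis and Pappas [2] used this effect to obtain secrecy in remote estimation of linear systems. Maity and Mai [1] quantified it for general convergent dynamics. Their main result [1, Theorem 2] is an exact expression for the limiting error of a class of adversaries. Its proof, the only one we know, solves an auxiliary recursion for a difference of second moments and sums the resulting convolution. A separate lemma handles a series that couples the mean error to the innovations. Maity and Chakrabarti [3] later studied a federated learning variant through a covariance recursion for an augmented state, which led to a lower bound.

*Contributions:* We prove [1, Theorem 2] at full strength without the auxiliary recursion, the convolution or the coupling series. One identity between random vectors replaces all three. The argument also writes the protection as a sum of squares, which shows that a corollary in [1] needs a small correction.

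The ideas behind the identity are classical. Approximating a sum by a martingale goes back to Gordin [4]. We use the "long-run forecast" version of Beveridge and Nelson [5]; see also Phillips and Solo [6]. Splitting a Bernoulli channel into its mean and a centered noise is standard in networked control [7] and also appears in [3]. Our contribution is to apply these ideas to the formula of [1]. The proofs below rely on no cited result.

*Organization:* Section II recalls the model. Section III states the theorem, compares the two proofs and treats special cases. The proofs are in the Appendix.

*Notation:* As in [1], $\bar a$ stands for $1-a$. Norms and inner products are Euclidean, and $\sum_t$ runs over $t\ge0$.

## II. Problem Formulation

### A. Agent Model and Assumption

The agent follows a deterministic trajectory $x_0,x_1,\ldots$ in $\mathbb R^n$. The dynamics that generate it play no role. The agent transmits $x_0$ at time $0$ and the innovation $\xi_t=x_{t+1}-x_t$ at time $t+1$.

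**Assumption 1.** The limit $x^*=\lim_{t\to\infty}x_t$ exists.

We write $d_0=x^*-x_0$ and $Q=\sum_t\|\xi_t\|^2$.

### B. Eavesdropping Adversaries

Let $\mu_0,\mu_1,\ldots$ be independent Bernoulli variables with mean $\gamma\in(0,1)$, where $\mu_t=1$ means that the message at time $t$ is intercepted. The adversary chooses a weight $b\in\mathbb R$ and an initial guess $z_{-1}$, which may be random. As is implicit in the moment equations of [1], $z_{-1}$ is square integrable and independent of $\{\mu_t\}$. The adversary's estimates of the messages are

$$
z_0=\bar\mu_0z_{-1}+\mu_0x_0,\qquad z_{t+1}=\bar\mu_{t+1}b\,z_t+\mu_{t+1}\xi_t\quad(t\ge0). \tag{1}
$$

### C. Protection Against Adversaries

The adversary estimates $x_t$ by $\hat x_t=z_0+\cdots+z_t$. Its error $e_t=\hat x_t-x_t$ therefore satisfies

$$
e_0=z_0-x_0=\bar\mu_0(z_{-1}-x_0),\qquad e_{t+1}=e_t+z_{t+1}-\xi_t. \tag{2}
$$

Following [1], we call the state *$\epsilon$-protected* when $\liminf_{t}\mathbb E\|e_t\|^2\ge\epsilon$.

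**Problem Statement:** Show that $\mathbb E\|e_\infty\|^2:=\lim_{t\to\infty}\mathbb E\|e_t\|^2$ exists when $Q<\infty$ and $\bar\gamma b^2<1$, and evaluate it.

## III. System-Level Protection Analysis

### A. The Corrected Error

Put $c=b\bar\gamma$, so that $\bar c-\bar b\bar\gamma=\gamma$. Define the *corrected error*

$$
M_t=\bar c\,e_t+c\,z_t-\bar b\bar\gamma\,(x^*-x_t). \tag{3}
$$

By (2) and then (1),

$$
\begin{aligned}
M_{t+1}-M_t&=\bar c\,(z_{t+1}-\xi_t)+c\,(z_{t+1}-z_t)+\bar b\bar\gamma\,\xi_t\\
&=z_{t+1}-c\,z_t-\gamma\,\xi_t\\
&=(\mu_{t+1}-\gamma)(\xi_t-bz_t).
\end{aligned} \tag{4}
$$

The factor $\mu_{t+1}-\gamma$ is centered and independent of the past, so the increments of $M_t$ are orthogonal.

*Remark 1.* The following interpretation, not needed for the proof, explains how to find (3) when $|c|<1$. Reuse of the stored value $z_t$ will add $(c+c^2+\cdots)z_t=cz_t/\bar c$ to the estimate on average. Each future innovation will be counted with mean weight $\gamma/\bar c$ instead of $1$, which adds $(\gamma/\bar c-1)(x^*-x_t)$ to the error. Adding both terms to $e_t$ gives $M_t/\bar c$, the forecast of the final error made at time $t$.

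### B. The Protection Formula

Equation (6) below is the statement of [1, Theorem 2]. Equation (5) is the form in which our proof produces it.

**Theorem 1.** *In the model of Section II, let $Q<\infty$ and $\bar\gamma b^2<1$. Then $\mathbb E\|e_\infty\|^2$ exists, is finite, and satisfies*

$$
\bar c^{\,2}\,\mathbb E\|e_\infty\|^2=\mathbb E\|M_0\|^2+\gamma\bar\gamma\sum_t\mathbb E\|\xi_t-bz_t\|^2. \tag{5}
$$

*In terms of $\rho=b\gamma/\bar c$, $\nu=b-\bar\gamma-\rho\gamma$ and the absolutely convergent series $R=\sum_t\langle\mathbb Ez_t,\xi_t\rangle$, this reads*

$$
\begin{aligned}
\frac{\bar c}{\bar\gamma}\,\mathbb E\|e_\infty\|^2
={}&\frac{b(b+1)}{1-bc}\big(\bar\gamma\,\mathbb E\|z_{-1}\|^2+\gamma\|x_0\|^2\big)-b\|x_0\|^2\\
&+\mathbb E\|z_{-1}-x_0\|^2+\Big(\frac{b(b+1)}{1-bc}+\bar\rho\Big)\gamma Q-2\rho R\\
&-\frac{2\bar b\bar\gamma}{\bar c}\big\langle\mathbb Ez_{-1}-\bar bx_0,\,d_0\big\rangle-\nu\|d_0\|^2.
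\end{aligned} \tag{6}
$$

*Proof.* The proof is given in Appendix A.

*Remark 2.* The proof in [1] expands $\mathbb E\|e_{t+1}\|^2$ directly and has to control two cross terms.

- The correlation between $e_t$ and $z_t$ leads to a recursion for $\mathbb E\|e_t\|^2-\mathbb E\|e_{t-1}-\xi_{t-1}\|^2$, and then to a double series.
- The series $\sum_t\langle\mathbb Ee_t,\xi_t\rangle$ is handled by a conserved combination of the means and a summation by parts.

Neither term arises for $M_t$. The closest precursor of (4) is that conserved combination, $\bar b\,\mathbb Ee_t+(b-\rho)\mathbb Ez_t-\nu x_t$, which appears in the proof of [1, Lemma 1] and equals $\bar\rho\,\mathbb EM_t-\nu x^*$. The saving comes from forming the combination before taking expectations, since it then determines the second moment as well. The elementary Lemma 1 in our Appendix is common to both proofs.

The sum-of-squares form is especially simple when the adversary starts from zero.

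**Corollary 1.** *Under the hypotheses of Theorem 1, let $z_{-1}=0$. Then $\mathbb Ee_t\to-\bar b\bar\gamma x^*/\bar c$ and*

$$
\mathbb E\|e_\infty\|^2=\frac{\bar b^2\bar\gamma^2}{\bar c^{\,2}}\|x^*\|^2+\frac{\gamma\bar\gamma}{\bar c^{\,2}}\Big(\|x_0\|^2+\sum_t\mathbb E\|\xi_t-bz_t\|^2\Big). \tag{7}
$$

*This quantity is positive unless $x_t=0$ for all $t$.*

*Proof.* The proof is given in Appendix B.

The first term in (7) is the squared bias. The second is the variance, which grows with the error made in predicting each innovation $\xi_t$ by $bz_t$. We keep $z_{-1}=0$ in the two cases below.

*1) The case $b=0$:* Missed messages are discarded, and (7) gives

$$
\mathbb E\|e_\infty\|^2=\bar\gamma^2\|x^*\|^2+\gamma\bar\gamma\big(\|x_0\|^2+Q\big).
$$

*2) The case $b=1$:* The last intercepted message is repeated. The bias vanishes, and

$$
\mathbb E\|e_\infty\|^2=\frac{\bar\gamma}{\gamma}\Big(\|x_0\|^2+\sum_t\mathbb E\|z_t-\xi_t\|^2\Big). \tag{8}
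$$

Corollary 2 in the arXiv version of [1] has $\|\mathbb Ez_t-\xi_t\|^2$ in place of $\mathbb E\|z_t-\xi_t\|^2$. That expression omits the variance of $z_t$ and is in general only a lower bound. For example, take $n=1$, $x_t\equiv1$ and $\gamma=1/2$. Then $z_t\in\{0,1\}$ has mean $2^{-t-1}$, and both (6) and (8) give $2$, whereas the expression in that corollary gives $4/3$. The main theorem of [1] is unaffected.

## IV. Conclusion

For convergent trajectories with $Q<\infty$ and adversaries with $\bar\gamma b^2<1$, the protection formula of Maity and Mai is the Pythagorean theorem for the corrected error (3). The interception attempt at time $t+1$ contributes $\gamma\bar\gamma\,\mathbb E\|\xi_t-bz_t\|^2/\bar c^{\,2}$ to the final mean-square error. The longer expression (6) results from expanding these squares and the initial one.

## V. Appendix

The hypotheses of Theorem 1 hold throughout. They give $0\le bc=\bar\gamma b^2<1$ and $c^2=\bar\gamma\,bc<1$, so $\bar c>0$.

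**Lemma 1.** *The series $S=\sum_t\mathbb E\|z_t\|^2$ and $R$ converge absolutely, and*

$$
(1-bc)S=\mathbb E\|z_0\|^2+\gamma Q. \tag{9}
$$

*Proof.* By (1), $\mathbb E\|z_{t+1}\|^2=bc\,\mathbb E\|z_t\|^2+\gamma\|\xi_t\|^2$. Hence each partial sum $S_T$ satisfies $S_T\le\mathbb E\|z_0\|^2+bc\,S_T+\gamma Q$, so $S<\infty$. Summing the recursion over all $t$ gives (9). Finally, $2\sum_t|\langle\mathbb Ez_t,\xi_t\rangle|\le S+Q$. ∎

### A. Proof of Theorem 1

The variable $\mu_{t+1}-\gamma$ has mean $0$ and variance $\gamma\bar\gamma$, and it is independent of $(M_t,z_t)$. Thus (4) gives

$$
\mathbb E\|M_{t+1}\|^2=\mathbb E\|M_t\|^2+\gamma\bar\gamma\,\mathbb E\|\xi_t-bz_t\|^2.
$$

So $\mathbb E\|M_t\|^2$ tends to the right side of (5), in which the series equals $Q-2bR+b^2S<\infty$. Since $\mathbb E\|z_t\|^2\to0$ and $x_t\to x^*$, definition (3) shows that $M_t-\bar c\,e_t\to0$ in mean square. By the triangle inequality in $L^2$, $\bar c^{\,2}\,\mathbb E\|e_t\|^2$ has the same limit as $\mathbb E\|M_t\|^2$. This proves (5).

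It remains to expand (5) into (6). We have $M_0=(\bar ce_0+cz_0)-\bar b\bar\gamma d_0$. By (2), $z_0-e_0=x_0$ and $\mathbb E\|e_0\|^2=\bar\gamma\,\mathbb E\|z_{-1}-x_0\|^2$, and also

$$
\begin{aligned}
\|\bar ce_0+cz_0\|^2&=\bar c\,\|e_0\|^2+c\,\|z_0\|^2-c\bar c\,\|x_0\|^2,\\
\mathbb E[\bar ce_0+cz_0]&=\mathbb Ee_0+cx_0=\bar\gamma\,(\mathbb Ez_{-1}-\bar bx_0).
\end{aligned}
$$

Dividing (5) by $\bar c\bar\gamma$ therefore gives

$$
\begin{aligned}
\frac{\bar c}{\bar\gamma}\,\mathbb E\|e_\infty\|^2
={}&\mathbb E\|z_{-1}-x_0\|^2-b\|x_0\|^2-2\rho R-\frac{2\bar b\bar\gamma}{\bar c}\big\langle\mathbb Ez_{-1}-\bar bx_0,\,d_0\big\rangle\\
&+\frac{\bar b^2\bar\gamma}{\bar c}\|d_0\|^2+\frac{b\,\mathbb E\|z_0\|^2+\gamma Q+\gamma b^2S}{\bar c}.
\end{aligned}
$$

The four terms on the first line appear unchanged in (6). Since $\bar b/\bar c=\bar\rho$, the coefficient of $\|d_0\|^2$ is $\bar\rho(\bar c-\gamma)=\bar b-\bar\rho\gamma=-\nu$. In the last term, eliminate $\mathbb E\|z_0\|^2$ by (9) and use $1-bc+b\gamma=(1+b)\bar c$ to get

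$$
\frac{b(1-bc+b\gamma)S+\bar b\gamma Q}{\bar c}=b(b+1)S+\bar\rho\gamma Q.
$$

By (9) and (1), $S=\big(\bar\gamma\,\mathbb E\|z_{-1}\|^2+\gamma\|x_0\|^2+\gamma Q\big)/(1-bc)$. Substituting this value gives (6). ∎

### B. Proof of Corollary 1

When $z_{-1}=0$, we have

$$
M_0=e_0+cx_0-\bar b\bar\gamma d_0=(\mu_0-\gamma)x_0-\bar b\bar\gamma x^*.
$$

Hence $\mathbb E\|M_0\|^2=\gamma\bar\gamma\|x_0\|^2+\bar b^2\bar\gamma^2\|x^*\|^2$, and (5) becomes (7). By (4), $\mathbb EM_t=\mathbb EM_0=-\bar b\bar\gamma x^*$ for every $t$. The limit of $\mathbb Ee_t$ follows because $M_t-\bar c\,e_t\to0$ in mean square.

If (7) vanishes, then $x_0=0$ and $\xi_t=bz_t$ almost surely for every $t$. By (1), $z_0=0$ and $z_{t+1}=bz_t$. Thus all $z_t$ and $\xi_t$ vanish, and $x_t=0$ for all $t$. ∎
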